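\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\textbf{Remark}}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[Removing jumps from models for Asian options]{Removing jumps from models for Asian options: an exact embedding theorem for atomless laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

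\begin{document}

\begin{abstract}
We determine which atomless laws on the plane, with finite first moments, are the joint law of the time average and the terminal value of a continuous martingale started from a constant. The criterion is an explicit family of strict inequalities. It holds precisely when the law is produced by some martingale, started from a constant, which has no jump at a fixed time. Hence, if its joint law is atomless, such a jump model can be replaced by a martingale in the filtration of one Brownian motion without changing the price of any option on the average and the terminal value. The result extends to finitely many maturities, for quasi-left-continuous martingales whose conditional laws from one maturity to the next are atomless. The embedding is exact and covers singular laws: there is a continuous martingale with standard normal terminal value $S_1$ whose average equals $\tanh S_1$, although there is none whose average equals $S_1/2$.
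\end{abstract}
\maketitle

\section{Introduction}

Model-independent pricing, as initiated by Hobson \cite{Hobson}, asks for the range of prices of an exotic option over all martingale models which agree with the quoted call prices. The fullest possible answer is a description of every joint law which a martingale can give to the quantities in the payoff, since this addresses pricing, attainment of the bounds and calibration for all payoffs at once. For the maximum and the terminal value, Rogers \cite{Rogers} found such a description, including the case of continuous martingales; see Cox and Ob\l\'oj \cite{CO} for the problem in which the minimum is added. Continuous martingales are accessible there because the maximum is unaffected by a change of time.

The time average, on which Asian options are written, does not share this invariance. Stebegg \cite{Stebegg} found extremal models for convex functions of the average. Cox and K\"allblad \cite{CK} removed the convexity by taking the conditional law of the terminal value, a measure-valued martingale, as the state of a control problem, and this approach was developed in \cite{CKLS}. Herrmann and Stebegg \cite{HS} reduced the fixed-strike problem to an optimisation over an interval in the convex order. The extremal models in these papers have jumps. It is pointed out in \cite{CK} that insisting on continuous paths does not alter the value of the problem, but may destroy the optimiser. Indeed, a jump can be imitated by a short burst of high volatility, but the burst takes time and so disturbs the average. Approximations of this kind do not tell us whether a bound is attained by a continuous model, or whether such a model can be fitted exactly to Asian and European quotes.

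In this paper we solve the exact problem for all atomless laws with finite first moments. Theorem~\ref{thm:main} gives a necessary and sufficient condition for such a law to be the joint law of $A_1=\int_0^1S_t\,\di t$ and $S_1$, where $S$ is a continuous martingale with constant initial value. The same condition is necessary whenever $S$ has no jump at a fixed time, and it is sufficient even if we ask for $S$ to be adapted to a single Brownian motion. Thus, within the atomless class, \emph{only jumps at fixed times can be detected from the joint law of the average and the terminal value}. With the version for several maturities (Theorem~\ref{thm:multi}) it follows, for example, that for a variance gamma model and any finite set of dates there is a Brownian model with exactly the same joint law of all the prices and running averages at those dates.

Part of our condition is familiar. The running average of a martingale increases in convex order \cite{CEX,HPRY}, and the differential form of this fact is
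\begin{equation}\label{eq:weak}
\E[S_1-A_1;\,A_1>k]\ge 0,\qquad k\in\R .
\end{equation}
For couplings, \eqref{eq:weak} is the barycentre dispersion assumption, introduced by Wiesel \cite{Wiesel} for a different purpose and studied by Jourdain and Margheriti \cite{JM}. One might guess that continuity merely makes these inequalities strict. This is false. Further inequalities appear when the law puts mass on suitably placed line segments, and they can fail while the inequalities \eqref{eq:weak} are strict throughout the interior of the range of $A_1$ (Example~\ref{ex:threshold}). On the other hand, no thickness of the support is needed: the law may live on a curve or on a Cantor set. To our knowledge no characterisation for continuous martingales was previously available. The mimicking theorem of Brunick and Shreve \cite{BS} preserves the law of $(A_1,S_1)$, but it starts from an It\^o process. Our construction supplies that process.

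The proof uses a measure-valued martingale, as in \cite{CK}, but now for the conditional law of the pair $(A_1,S_1)$. Its barycentre is a planar martingale which can move in only one direction at each moment, and this direction rotates. It therefore cannot travel along a segment, which rules out a direct use of Skorokhod's decomposition into two-point laws. We let it run inside thin triangles instead, where the martingale property alone fixes the mass sent to each vertex. When it reaches a side, we use the absence of atoms to open up new triangles around it. Iterating while remaining inside an open set of states is an idea borrowed from convex integration (see \cite{MS}). Rapid continuous passages have also been used in place of jumps in \cite{BLPS}, in order to match one-dimensional marginals.

Section~\ref{sec:form} states the theorem and proves necessity, and Section~\ref{sec:constr} contains the construction. Section~\ref{sec:ex} gives examples and applications to calibration, and shows that the criterion does not extend to laws with atoms. Open questions are collected in Section~\ref{sec:concl}, and several maturities are treated in the appendix.

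\section{Problem formulation and the cut condition}\label{sec:form}

Filtrations satisfy the usual conditions, and martingales are real-valued and c\`adl\`ag. The horizon is $1$ and $A_t=\int_0^tS_u\,\di u$. We say that $S$ has \emph{no fixed jump} if $\P(S_t\ne S_{t-})=0$ for each $t\in(0,1]$. Points of the plane are written $z=(a,x)$, the \emph{diagonal} is $\{a=x\}$, and $\bar\xi$ is the barycentre of a finite measure $\xi$. Two distinct lines meet in a null set of any atomless measure, so a finite atomless measure charges only countably many lines.

\begin{problem}
Given a probability measure $\pi$ on $\R^2$ with finite first moments, decide whether there is a continuous martingale $S$, with $S_0$ constant, such that $(A_1,S_1)\sim\pi$.
\end{problem}

To a martingale $S$ we attach the planar martingale
\[
Z_t=\E[(A_1,S_1)\,|\,\Fc_t]=\big(A_t+(1-t)S_t,\,S_t\big),\qquad \di Z_t=(1-t,1)\,\di S_t .
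\]
We also introduce the linear functions
\[
r_t(a,x)=a-(1-t)x,\qquad t\in[0,1].
\]
Then $r_t(Z_t)=A_t$, and at time $t$ the process $Z$ moves along the level lines of $r_t$. For an interval $I$, the set $\{a>I\}$ consists of the points whose first coordinate exceeds every element of $I$, and $\{a\ge I\}=\{a>I\}\cup\{a\in I\}$. The sets $\{a<I\}$ and $\{a\le I\}$ are defined similarly. For a signed measure $\rho$ we put
\[
\Delta_\rho(E)=\int_E(x-a)\,\di\rho .
\]

\begin{definition}\label{def:cut}
A non-empty interval $I\subseteq\R$ is \emph{flat} for $\pi$ if there are $t\in(0,1]$ and $c\in\R$ such that, $\pi$-almost everywhere,
\begin{equation}\label{eq:flat}
r_t\le c\ \text{ on }\{a<I\},\qquad r_t=c\ \text{ on }\{a\in I\},\qquad r_t\ge c\ \text{ on }\{a>I\}.
\end{equation}
A Borel set $E$ with $0<\pi(E)<1$ is a \emph{cut} if $\{a>I\}\subseteq E\subseteq\{a\ge I\}$, up to null sets, for some flat $I$. We say that $\pi$ satisfies the \emph{cut condition} if
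\[
\Delta_\pi(\R^2)=0\qquad\text{and}\qquad\Delta_\pi(E)>0\quad\text{for every cut }E .
\]
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\pi$ be an atomless probability measure on $\R^2$ with finite first moments. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\pi$ is the law of $(A_1,S_1)$ for a martingale with constant initial value and no fixed jump.
\item $\pi$ is the law of $(A_1,S_1)$ for a continuous martingale with constant initial value.
\item $\pi$ is the law of $(A_1,S_1)$ for a martingale $S_t=m+\int_0^t\sigma_u\,\di W_u$ in the augmented natural filtration of a one-dimensional Brownian motion $W$.
\item $\pi$ satisfies the cut condition.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:cuts}
Each singleton $\{k\}$ is flat, with $t=1$ and $c=k$. If $\pi$ charges no line $\{r_t=c\}$ with $t\in(0,1]$, then the only cuts are the sets $\{a>k\}$, and we obtain the strict form of \eqref{eq:weak}. In general, the least value of $\Delta_\pi$ on the sets between $\{a>I\}$ and $\{a\ge I\}$ is taken at
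\begin{equation}\label{eq:EI}
E_I=\{a>I\}\cup\{a\in I,\ x<a\}.
\end{equation}
To picture a flat interval, regard $t\mapsto r_t(a,x)$ as the trajectory of a free particle with final position $a$ and velocity $x$, as in the martingale description of sticky particles \cite{Dermoune}. Traced backwards, the particles which end in $I$ focus at a single point before they cross any other particle.
\end{remark}

\begin{remark}
The law $\pi$ is atomless as soon as one of its marginals is. If $\pi(x\ge0)=1$, the martingales in the theorem are automatically non-negative.
\end{remark}

The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are trivial. To prove (i)$\Rightarrow$(iv) we need \eqref{eq:weak} together with its cases of equality.

\begin{lemma}\label{lem:basic}
Let $S$ be a martingale with $S_1=S_{1-}$ a.s., and let $E$ be an event with $\{A_1>k\}\subseteq E\subseteq\{A_1\ge k\}$. Then $\E[S_1-A_1;E]\ge0$. If equality holds, then almost surely:
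\begin{enumerate}[label=(\alph*)]
\item $A_1\ge k$ on $\{S_0\ge k\}$, and $A_1\le k$ on $\{S_0\le k\}$;
\item if $S_0$ is constant, one of $E$ and $E^c$ is contained in $\{A_1=S_1=k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $k=0$ and put $f(t)=\E[A_t^+]$. The Riemann sums $B_j=n^{-1}\sum_{i=1}^jS_{i/n}$ satisfy
\[
\E[B_{j+1}^+-B_j^+]\ge n^{-1}\E[S_{(j+1)/n};B_j>0]=n^{-1}\E[S_{j/n};B_j>0]\ge\E[B_j^+-B_{j-1}^+].
\]
They converge in $L^1$ to the corresponding integrals, so $f$ is convex. Moreover $A_h/h\to S_0$ and $(A_1-A_{1-h})/h\to S_1$ in $L^1$ as $h\downarrow0$. Hence $f(0)=0$, $f'(0+)=\E[S_0^+]$ and
\[
f'(1-)=\E[S_1;A_1>0]-\E[S_1^-;A_1=0].
\]
It follows that $\E[S_1-A_1;E]\ge f'(1-)-f(1)\ge0$.

Suppose that both inequalities are equalities. By the second, $f$ is linear, so $\E[A_1^+]=\E[S_0^+]$. As $\E[A_1|\Fc_0]=S_0$, this forces $\E[A_1^\pm|\Fc_0]=S_0^\pm$, which gives (a). By the first, $S_1\le0$ on $E\cap\{A_1=0\}$ and $S_1\ge0$ on $E^c\cap\{A_1=0\}$. If $S_0$ is a non-positive constant, then $E\subseteq\{A_1=0\}$ by (a), and $\E[S_1;E]=0$ shows that $S_1=0$ on $E$. If the constant is non-negative, the same reasoning applies to $E^c$.
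\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (i)$\Rightarrow$(iv)]
Clearly $\Delta_\pi(\R^2)=0$. Since $\pi$ is atomless, Lemma~\ref{lem:basic} gives $\Delta_\pi(E)>0$ for every cut which belongs to a singleton. This covers the case $t=1$ in \eqref{eq:flat}. So let $E$ be a cut for an interval $I$ satisfying \eqref{eq:flat} with $t<1$, and put $R=r_t(Z_1)$. Note that $\E[R|\Fc_t]=A_t$.

We first show that $E$ is decided by time $t$. The martingale
\[
S'_u=A_t+(1-t)S_{t+(1-t)u},\qquad u\in[0,1],
\]
has average $A_1$, and $S'_1-A_1=A_t-R$. Fix $k\in I$. We have $R\ge c$ on $\{A_1>k\}$ and $R\le c$ on its complement, so by Jensen's inequality
\[
\E[A_t-R;A_1>k]\le\E[(A_t-c)^+]-\E[(R-c)^+]\le0 .
\]
We are therefore in the case of equality in Lemma~\ref{lem:basic}. Also $\P(A_1=k)=0$, because the equations $A_1=k$ and $R=c$ determine $Z_1$. By (a), $\{A_1>k\}=\{S_0'>k\}$ a.s., and this event is in $\Fc_t$. Varying $k$ over $I$, we see that the events $\{A_1<I\}$, $\{A_1\in I\}$, $\{A_1>I\}$ and the variable $A_1\mathbf 1_{\{A_1\in I\}}$ are $\Fc_t$-measurable. On $\{A_1\in I\}$ the value of $A_1$ determines $Z_1$, so $Z_1=Z_t$ there. In particular, $\Gamma=\{Z_1\in E\}$ belongs to $\Fc_t$.

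Conditioning \eqref{eq:flat} on $\Fc_t$ now gives $\{A_t>c\}\subseteq\Gamma\subseteq\{A_t\ge c\}$. We apply Lemma~\ref{lem:basic} to the martingale $(tS_{tu})_{u\in[0,1]}$, which has average $A_t$ and no jump at $u=1$. We obtain
\[
\Delta_\pi(E)=\E[tS_t-A_t;\Gamma]\ge0 .
\]
If equality held, one of $\Gamma$ and $\Gamma^c$ would lie in $\{A_t=tS_t=c\}$. On that event $Z_t$ takes a single value, so the event meets $\{A_1\in I\}$ in a null set. Thus $E$ would be $\{a>I\}$ or $\{a\ge I\}$, up to a null set. But then $E$ is a cut for an endpoint of $I$, and for such cuts the inequality is strict.
\end{proof}

\section{The Construction of a Continuous Model}\label{sec:constr}

In this section we prove (iv)$\Rightarrow$(iii), working throughout with one Brownian motion $W$. We first treat laws with a particularly convenient support, and then decompose a general law into such parts.

\subsection{Motions}

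A \emph{motion} from $(t,z)$ is a process $Z_u=z+\int_t^u(1-v,1)\,\di S_v$, $u\in[t,1]$, where $S$ is a martingale in the filtration of the increments of $W$ after $t$. We take $S$ to be the second coordinate of $Z$. A law $\xi$ is \emph{reachable on $[t,t']$} if some motion from $(t,\bar\xi)$ is constant after $t'$ and has $Z_{t'}\sim\xi$. As a motion may wait, $\xi$ is then reachable on every larger interval. Statement (iii) says that $\pi$ has barycentre $(m,m)$ and is reachable on $[0,1]$.

The first lemma shows that random choices can be extracted from $W$ while waiting, even if the deadlines accumulate at the present time.

\begin{lemma}\label{lem:choice}
Let $c_n>0$ with $\sum c_n=1$, and let $s_n>t$. There is a random index $N$ with $\P(N=n)=c_n$, such that $\{N=n\}$ depends only on the increments of $W$ over $[t,s_n]$. Consequently, if laws $\xi_n$ have a common barycentre and are reachable on $[s_n,1]$, and $\sum c_n\xi_n$ has finite first moments, then $\sum c_n\xi_n$ is reachable on $[t,1]$.
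\end{lemma}

\begin{proof}
We may assume that $(s_n)$ is strictly decreasing. From the increment over $[s_{n+1},s_n]$ construct an event of probability $c_n/(c_1+\dots+c_n)$. The first of these events is certain, and only finitely many occur. Let $N$ be the largest index of an event which occurs. A telescoping product gives $\P(N=n)=c_n$. For the last statement, follow the $n$th motion on $\{N=n\}$. The displacement is then an $L^1$-convergent sum of martingales.
\end{proof}

Let $P$ be an open set containing $z=(a,x)$. The \emph{dash} from $(s,z)$ in $P$, of duration $\delta$, is obtained by running $S_u=x+\int_s^u(s+\delta-v)^{-1/2}\,\di W_v$ until $Z$ leaves $P$.

\begin{lemma}\label{lem:dash}
Let $s<1$, and let $P\ni z$ be an intersection of finitely many open half-planes. Suppose that the level line of $r_s$ through $z$ meets $P$ in a bounded segment with endpoints $w_1,w_2$. Given $\eps>0$, for all small $\delta$ the dash is a bounded motion which stops before $s+\delta$, at a point of $\partial P$ within $\eps$ of $w_1$ or $w_2$. This holds uniformly under small perturbations of $z$ and of the half-planes.
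\end{lemma}

\begin{proof}
Choose $M$ so that the two points of the line with second coordinate $x\pm M$ are outside the closure of $P$. Without stopping, $S$ has infinite quadratic variation on $[s,s+\delta)$, so it reaches $x\pm M$ before $s+\delta$. Until it does,
\[
|r_s(Z_u)-r_s(z)|=\Big|\int_s^u(S_v-S_u)\,\di v\Big|\le2M\delta .
\]
For small $\delta$ the process has therefore left $P$ by then. As $\delta$ and the perturbations tend to zero, the possible exit points can accumulate only where the line meets $\partial P$, that is, at $w_1$ and $w_2$.
\end{proof}

\subsection{Simple laws}

\begin{definition}
Let $0\le t<t'\le1$. An atomless law $\xi$ is \emph{simple on $[t,t']$} if its support is the union of two compact sets $C$ and $C'$ such that
\begin{equation}\label{eq:simple}
r_t(w)<r_t(\bar\xi)<r_t(w'),\qquad r_{t'}(w)>r_{t'}(w')\qquad(w\in C,\ w'\in C'),
\end{equation}
and no line is charged by both $\xi|_C$ and $\xi|_{C'}$.
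\end{definition}

By compactness, this property survives small changes of $t$ and of the weights of the two parts. The next result is the core of the paper.

\begin{proposition}\label{prop:simple}
A law which is simple on $[t,t']$ is reachable on $[t,t']$. If its two normalised parts are held fixed, the motion can be chosen to depend measurably on their weights.
\end{proposition}

\begin{proof}
Let $\xi_0$ be the given law. By a \emph{state} we mean a pair $(s,\xi)$, where $s\in[t,t')$ and $\xi\ll\xi_0$ is a probability measure, such that
\[
r_s<r_s(\bar\xi)\ \text{ on }C\cap\operatorname{supp}\xi,\qquad r_s>r_s(\bar\xi)\ \text{ on }C'\cap\operatorname{supp}\xi .
\]
The \emph{odds} of $\xi$ are $\xi(C)/\xi(C')\in(0,\infty)$. We shall pass from state to state, each passage containing a move which changes the odds by a definite factor. In Steps 1--4 we fix a state $(s,\xi)$ and write $z=\bar\xi$.

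\emph{Step 1: five points of the support.} For $w\in\operatorname{supp}\xi$ put
\[
d(w)=r_s(w)-r_s(z),\qquad v(w)=\frac{x(w)-x(z)}{d(w)} .
\]
As $z$ is the barycentre, the images under $v$ of $|d|\,\xi|_C$ and $|d|\,\xi|_{C'}$ have the same mass and the same mean. They have no common atom, since each level set of $v$ lies in a line. Hence the support of one of them has a point strictly between two points of the support of the other. Otherwise the two supports would have the same convex hull, and both measures would be carried by its endpoints and would share an atom.

We thus find $z_0,z_1,z_2\in\operatorname{supp}\xi$, with $z_0$ in one of $C,C'$ and $z_1,z_2$ in the other, such that $v(z_1)<v(z_0)<v(z_2)$. In the coordinates $(r_s,x)$ we have $w-z=d(w)(1,v(w))$, so $z$ is in the interior of the triangle $z_0z_1z_2$. We assume that $z_0\in C'$; the other case differs only by signs.

The countably many lines charged by $\xi|_C$ are null for $\xi|_{C'}$. After moving $z_0$ slightly within the support, we may assume that it lies on none of them. Then for $i=1,2$ there are points $z_i^*\in C\cap\operatorname{supp}\xi$, arbitrarily close to $z_i$, which are not on the line $z_0z_i$. We take them so close that $z$ is in the interior of the triangle $z_0m_1m_2$, where $m_i=(z_i+z_i^*)/2$.

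\emph{Step 2: a time at which the odds change.} The level line of $r_s$ through $z$ separates $z_0$ from $m_1$ and $m_2$. It meets the side $z_0m_i$ at a point $w_i=(1-q_i)z_0+q_im_i$ with $0<q_i<1$, and $w_i$ is interior to the thin triangle $z_0z_iz_i^*$. Fix $i$, and consider the affine functions of time
\[
g_0(u)=r_u(z_0-w_i),\qquad g(u)=r_u(w_i-z_i),\qquad g^*(u)=r_u(w_i-z_i^*).
\]
They satisfy
\begin{equation}\label{eq:balance}
(1-q_i)\,g_0=q_i\,(g+g^*)/2 .
\end{equation}
All three are positive at $u=s$, whereas $g_0+g<0$ at $u=t'$ by \eqref{eq:simple}. They never vanish together, because $z_0,z_i,z_i^*$ are not collinear. By \eqref{eq:balance}, at the first time after $s$ when any of them vanishes, exactly one of $g$ and $g^*$ does so. Slightly earlier there is a rational time $s_i\in(s,t')$ at which all three are positive, and one of $g,g^*$ is more than three times the other.

The level line of $r_{s_i}$ through $w_i$ meets the side $z_0z_i$ at the point $(1-q)z_0+qz_i$ for which $(1-q)/q=g(s_i)/g_0(s_i)$. Similarly it meets the side $z_0z_i^*$, with $g^*$ in place of $g$. By \eqref{eq:balance}, these ratios are obtained from $(1-q_i)/q_i$ on multiplying by $2g/(g+g^*)$ and $2g^*/(g+g^*)$, evaluated at $s_i$. One factor is below $1/2$ and the other is above $3/2$.

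\emph{Step 3: from points to laws.} Surround the five points by small disjoint open discs with rational centres and radii, each meeting only one of $C$ and $C'$. Let $\eta_0,\eta_1,\eta_1^*,\eta_2,\eta_2^*\ll\xi_0$ be \emph{any} laws on the respective discs. There is a unique mixture $\zeta$ of the three laws
\[
\eta_0,\qquad\tfrac12(\eta_1+\eta_1^*),\qquad\tfrac12(\eta_2+\eta_2^*)
\]
with barycentre $z$. Starting from $z$, we wait until a rational time $s_0$ slightly after $s$, and then dash in the triangle spanned by the barycentres of these three laws. The dash stops on a side, close to $w_i$ for some $i$. Its endpoint is the barycentre of a unique mixture $\zeta'$ of $\eta_0$ and $\frac12(\eta_i+\eta_i^*)$. Next we wait until $s_i$, and dash in the triangle spanned by $\bar\eta_0,\bar\eta_i,\bar\eta_i^*$. The endpoint is the barycentre of a unique mixture $\zeta''$ of $\eta_0$ with one of $\eta_i,\eta_i^*$. Barycentric coordinates are affine functions of the bounded martingale $Z$, and so
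\begin{equation}\label{eq:exact}
\E[\zeta']=\zeta,\qquad\E[\zeta''\,|\,\text{the past up to }s_i]=\zeta' .
\end{equation}
These identities are exact, whatever the time spent in the dashes.

Suppose that the discs, $s_0-s$ and the common rational duration $\delta$ of the dashes are small enough. Then Step 2 and Lemma~\ref{lem:dash} show that the description above is valid, and that
\begin{equation}\label{eq:progress}
\begin{gathered}
(s_i+\delta,\zeta'')\text{ is a state, and}\\
\text{the ratio of the odds of $\zeta''$ and $\zeta'$ lies outside }[2/3,3/2].
\end{gathered}
\end{equation}
This is true for every choice of the five laws, and for all starting points in a neighbourhood of $z$. We call a choice of rational discs and times with these properties a \emph{plan} for $(s,z)$. There are countably many possible choices, and each is a plan for an open set of pairs $(s,z)$. We have shown that every state has plans with arbitrarily small discs, all five of which it charges.

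\emph{Step 4: exhausting a state.} Fix $\eps>0$ and a list of the choices with discs of diameter at most $\eps$, in which each appears infinitely often. We run through the list, keeping a remainder which initially equals $\xi$. Whenever the current entry is a plan for $(s,z)$ and the remainder charges its five discs, we take for the five laws the normalised restrictions of the remainder. We then subtract from the remainder the largest multiple of $\zeta$ which it dominates. The mass removed is at least the smallest of the masses of the five discs.

The remainders decrease to a measure $\xi^\infty$. If $\xi^\infty\ne0$, it has barycentre $z$, and after normalisation it defines a state at time $s$. It then charges all the discs of some plan on the list. Each appearance of this plan removed a mass which is bounded below, which is impossible. Hence $\xi=\sum_nc_n\zeta_n$, where each $\zeta_n$ is as in Step 3. By Lemma~\ref{lem:choice}, we may select the index $n$ with probability $c_n$, in time for the first dash of its plan. All these operations are Borel functions of $(s,\xi)$.

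\emph{Step 5: iteration.} Start from $(t,\xi_0)$ and apply Step 4 repeatedly, using $\eps=1/n$ and fresh increments of $W$ in round $n$. We obtain increasing stopping times $\tau_n<t'$ and random states $(\tau_n,\xi_n)$ with $\bar\xi_n=Z_{\tau_n}$. Write $\xi_{n-1/2}$ for the law $\zeta'$ of round $n$. By \eqref{eq:exact}, the sequence $\xi_0,\xi_{1/2},\xi_1,\dots$ is a measure-valued martingale. The process $Z$ stays in the convex hull of $C\cup C'$, so it converges along $(\tau_n)$. Holding it constant after $\lim\tau_n$ gives a motion.

The bounded martingale $\xi_\cdot(C)$ converges almost surely, and by \eqref{eq:progress} its limit is $0$ or $1$. Since $\xi_n|_C$ and $\xi_n|_{C'}$ are each carried by a disc of diameter at most $1/n$, it follows that $\xi_n\to\delta_{Z_{t'}}$ weakly. For bounded continuous $f$ we conclude that $\E[f(Z_{t'})]=\lim_n\E[\xi_n(f)]=\xi_0(f)$. Measurable dependence on the weights is inherited from Step 4.
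\end{proof}

\subsection{Reduction to simple laws}

From now on $\pi$ is atomless, satisfies the cut condition, and has barycentre $(m,m)$. Its first marginal is not a point mass, since otherwise some set and its complement would both be cuts. Hence cuts exist, and the measures $\pi^\pm=(x-a)^\pm\pi$ have the same mass $M>0$. We match them by quantiles, as in \cite{JM}.

\begin{lemma}\label{lem:pair}
There is a measure $\gamma$ on pairs $(z^+,z^-)$, with marginals $\pi^+$ and $\pi^-$, such that for $\gamma$-almost every pair we have $a^+>a^-$, and no flat interval contains both $a^+$ and $a^-$.
\end{lemma}

\begin{proof}
For $u\in(0,M)$, let $a^\pm$ be the quantile at level $u$ of the first marginal of $\pi^\pm$, and draw $x^\pm$ from the conditional law given $a^\pm$. Suppose that for some $u$ and some flat $I$ we had $z^+\in\{a\le I\}$ and $z^-\in\{a\ge I\}$. Then $\pi^-(a<I)\le u\le\pi^+(a\le I)$. On the other hand, with $E_I$ as in \eqref{eq:EI},
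\[
0\le\Delta_\pi(E_I)=\pi^-(a<I)-\pi^+(a\le I).
\]
So both masses equal $u\in(0,M)$. Then $\pi$ charges $\{a<I\}$ and $\{a>I\}$, and $E_I$ is a cut with $\Delta_\pi(E_I)=0$. This is a contradiction. Both assertions follow, the first because singletons are flat.
\end{proof}

For a Borel set $R$ of pairs, put
\[
G_R=\int_R\Big(\frac{\delta_{z^+}}{x^+-a^+}+\frac{\delta_{z^-}}{a^--x^-}\Big)\,\di\gamma .
\]
If $R$ is the set of all pairs, this is the part of $\pi$ off the diagonal. Each two-point measure under the integral has its barycentre on the diagonal. By Lemma~\ref{lem:pair}, a cut which contains $z^-$ also contains $z^+$, for $\gamma$-almost every pair. Therefore
\begin{equation}\label{eq:GR}
\Delta_{G_R}(E)\ge0\qquad\text{for every cut }E .
\end{equation}
A single pair can be produced by two jumps, one along the diagonal at time $0$ and one at the time when $r_t(z^+)=r_t(z^-)$. We shall remove the second jump by Proposition~\ref{prop:simple}, and replace the first by a dash. This creates small errors, and the next lemma provides room to absorb them.

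A \emph{strip} is a set $K=\{k_1\le a\le k_2\}$ with $\pi(a\le k_1)>0$ and $\pi(a\ge k_2)>0$. Any two strips lie in a third, and countably many strips cover $\pi$-almost every point.

\begin{lemma}\label{lem:margin}
For every strip $K$ there is $C_K<\infty$ such that every cut $E$ satisfies
\[
\min\Big\{\int_{K\cap E}|x-a|\,\di\pi,\ \int_{K\setminus E}|x-a|\,\di\pi\Big\}\le C_K\,\Delta_\pi(E).
\]
\end{lemma}

\begin{proof}
Otherwise the ratio of the minimum to $\Delta_\pi(E_n)$ tends to infinity along some cuts $E_n$, and in particular $\Delta_\pi(E_n)\to0$. Let $I_n$ be the corresponding flat intervals and $L_n$ their lines in \eqref{eq:flat}. We may assume that the minimum is always positive, so that each $I_n$ contains a point $b_n\in[k_1,k_2]$. Passing to a subsequence, we may also assume that $(b_n)$ is monotone, and that the lines are either all distinct or all equal.

If they are distinct, then $\pi(a\in I_n)\le\pi(L_n)\to0$. So $E_n$ converges in measure to $E=\lim\{a>b_n\}$, which has the form $\{a>b\}$ or $\{a\ge b\}$. Moreover $\pi(E)\ge\pi(a\ge k_2)$ and $\pi(E^c)\ge\pi(a\le k_1)$. Thus $E$ is a cut with $\Delta_\pi(E)=0$, which is impossible.

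If the lines are equal, the smallest interval $I$ containing every $I_n$ is flat, and
\[
\Delta_\pi(E_n)=\Delta_\pi(E_I)+\int_{E_n\triangle E_I}|x-a|\,\di\pi .
\]
Hence $\Delta_\pi(E_I)=0$, so $\pi(E_I)$ is $0$ or $1$. Then $\Delta_\pi(E_n)$ is the integral of $|x-a|$ over $E_n$ or over $E_n^c$. The ratio is at most $1$, which is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:approx}
There are a strip $K$ and a positive measure $\pi_0\le\pi$, of mass at least $1/2$ and with barycentre $(m,m)$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\Delta_{\pi-\pi_0}(E)\ge0$ for every cut $E$ of $\pi$.
\item For every $\eps>0$ there is a positive measure $\tilde\pi$, with barycentre $(m,m)$ and $|\tilde\pi-\pi_0|\le\eps\,\pi|_K$, whose normalisation is reachable on $[\delta,1]$ for some $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a measure \emph{tame} if it has compact support and is bounded by a multiple of $\pi|_K$ for some strip $K$.

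\emph{Step 1: three kinds of pieces.} Let $L_1,L_2,\dots$ be the lines charged by $\pi$. Put $\Lambda_j=L_j\setminus\bigcup_{i<j}L_i$, and let $\Lambda_0$ be the complement of $\bigcup_jL_j$. Consider a non-zero tame measure $G=G^++G^-$ with barycentre on the diagonal, such that
\begin{itemize}
\item the support $D^\pm$ of $G^\pm$ lies in $\{\pm(x-a)>0\}$, and $\min_{D^+}a>\max_{D^-}a$;
\item $G^+$ is carried by a single $\Lambda_i$, and $G^-$ by a single $\Lambda_j$.
\end{itemize}
We call $G$ a \emph{piece of kind I} if $i\ne j$ or $i=j=0$. In that case no line is charged by both $G^+$ and $G^-$. If $i=j\ge1$, then $L_j=\{r_t=c\}$ for some $t\in(0,1)$ and $c\in\R$. We then call $G$ a \emph{piece of kind II} if there is a tame law $H$ supported in one of the sets
\begin{equation}\label{eq:H}
\{r_t>c,\ a<\textstyle\min_{D^+}a\},\qquad\{r_t<c,\ a>\max_{D^-}a\}.
\end{equation}
Finally, a \emph{piece of kind III} is a non-zero measure $G\le\pi$ carried by a diagonal segment $\{(b,b):b_1\le b\le b_2\}$, where $m\notin[b_1,b_2]$ and $\pi$ charges both $\{a<b_1\}$ and $\{a>b_2\}$.

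Almost every point of the diagonal lies in such a segment with rational endpoints. Next, consider the pairs whose two points lie in the same $\Lambda_j\subseteq\{r_t=c\}$, $j\ge1$. For $\gamma$-almost all of them, $a^+$ and $a^-$ are not atoms of the first marginal of $\pi$, since this excludes only countably many points of $L_j$. For such a pair,
\[
\pi(r_t>c,\ a<a^+)>0\qquad\text{or}\qquad\pi(r_t<c,\ a>a^-)>0,
\]
because otherwise $[a^-,a^+]$ would be flat, contrary to Lemma~\ref{lem:pair}. A normalised restriction of $\pi$ then serves as $H$ for all nearby pairs on $L_j$. Cover the pairs by countably many products of small rational discs, intersected with strips and with the sets $\Lambda_j$, and make the cover disjoint. We conclude that $\pi=\sum_nG_n$, where each $G_n$ is either a piece of kind III, or a piece of kind I or II of the form $G_R$. We may arrange that on each $R$ the barycentres of the pairs are all above, all below or all equal to $(m,m)$.

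\emph{Step 2: targets.} Let $\ell_\delta=\{r_\delta=m\delta\}$. This is the level line of $r_\delta$ through $(m,m)$, and $\ell_0$ is the diagonal. For tame laws $\beta_0,\beta_1$ write $\beta_p=(1-p)\beta_0+p\beta_1$. We call $(\beta_0,\beta_1)$ a \emph{target} if their barycentres span a line transversal to the diagonal, and the following holds for all small $\delta>0$. The line meets $\ell_\delta$ at $\bar\beta_{p(\delta)}$ with $0<p(\delta)<1$, and there is $\delta'>\delta$ such that $\beta_p$ is reachable on $[\delta',1]$ for all $p$ near $p(\delta)$, measurably in $p$. The \emph{centre} of the target is $\lim_{\delta\downarrow0}\beta_{p(\delta)}$.

We claim that for each piece $G$ there is a strip $K$ such that, for every $\eps>0$, the measure $G$ differs by at most $\eps\,\pi|_K$ from a finite positive combination of centres of targets carried by $K$.

A normalised piece of kind I is simple on $[0,1]$. By Proposition~\ref{prop:simple} it is the centre of the target formed by its two normalised parts.

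Let $G$ be a normalised piece of kind III, say with $b_1>m$; the other case is symmetric. Since $\{a>b_2\}$ is a cut, there is a tame law $H$ supported in $\{x>a>b_2\}$. For small $\delta>0$ we have $r_\delta<m\delta$ on the support of $H$, and $r_\delta\ge b_1\delta>m\delta$ on that of $G$. So the mixture of $G$ and $H$ with barycentre on $\ell_\delta$ is simple on $[\delta,1]$. Hence $(G,H)$ is a target with centre $G$.

A piece $G$ of kind II lies on a single line $L=\{r_t=c\}$, so it is not simple. We use a small amount of $H$ to move one of its parts off $L$. By symmetry, assume that $H$ is supported in the first set in \eqref{eq:H}. Fix $t'\in(t,1)$ so close to $t$ that
\[
\min_{\operatorname{supp}H}r_{t'}>\max_{D^+}r_{t'} .
\]
Let $h>0$ be small. Split $G$ into finitely many pieces of kind II, by cutting $G^+$ into parts whose diameters are small compared with $h$ and assigning to each the multiple of $G^-$ which balances it. Let $\rho^\pm$ be the normalised parts of one of these pieces. For $q\in[h,2h]$ the law
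\[
\theta_q=(1-q)\rho^++qH
\]
is simple on $[t',1]$. Indeed, $r_{t'}(\bar\theta_q)$ exceeds $r_{t'}(\bar\rho^+)$ by an amount of order $h$, so it lies strictly between the values of $r_{t'}$ on the two supports. Also $\rho^+$ charges no line except $L$, and $H(L)=0$.

Let $\lambda$ be the law of $\bar\theta_q$ when $q$ is uniform on $[h,2h]$. It is the uniform law on a segment which is transversal to $L$ and lies within $O(h)$ of $D^+$. For $z^\pm\in D^\pm$ we have
\[
r_0(z^+)<0<r_0(z^-),\qquad r_{t'}(z^+)-r_{t'}(z^-)=(t'-t)(x^+-x^-)>0 .
\]
Hence, for small $h$, the mixture $(1-p)\rho^-+p\lambda$ with barycentre on the diagonal is simple on $[0,t']$. For nearby $p$ and small $\delta'$, Proposition~\ref{prop:simple} allows us to reach $(1-p)\rho^-+p\lambda$ on $[\delta',t']$. If we arrive at $\bar\theta_q$, we apply it again to reach $\theta_q$ on $[t',1]$. The resulting law is $(1-p)\rho^-+p\,\theta_{3h/2}$. So $(\rho^-,\theta_{3h/2})$ is a target. Its centre differs from the normalised piece by at most $O(h)(\rho^++\rho^-+H)$, with a constant which does not depend on the splitting. Summing over the pieces gives an error of at most $O(h)(G+H)$, and the claim follows.

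\emph{Step 3: the choice of $\pi_0$.} Take $\pi_0=\sum_{n\le N}c_nG_n$, where $N$ is large and the $c_n\in[0,1]$ are chosen so that the mass is at least $1/2$ and the barycentre is $(m,m)$. To achieve this it is enough to reduce slightly the weights of the pieces on one side of $(m,m)$. Property (a) follows from \eqref{eq:GR}.

To correct the barycentre later, we need two auxiliary pieces with barycentres on opposite sides of $(m,m)$. They can be found among the $G_n$, unless there is no mass on the diagonal and almost every pair has barycentre $(m,m)$. In that exceptional case almost every pair is collinear with $(m,m)$ and has $a^-<m<a^+$, and there are two possibilities.

If $\pi$ charges no line through $(m,m)$, all the $G_n$ are of kind I and have barycentre $(m,m)$. Then $\tilde\pi=\pi_0$ satisfies (b), and the proof is complete.

Otherwise $\pi$ charges a line $L=\{r_t=c\}$ through $(m,m)$, with $0<t<1$, and it does so on both sides of the diagonal. It is not carried by $L$, for then $\R$ would be flat and $\{x<a\}$ would be a cut. The two points of a pair which is not on $L$ lie on opposite sides of $L$. So $\pi^+$ charges one of the open half-planes bounded by $L$, and $\pi^-$ charges the other. Combine some of the former mass with mass from $L\cap\{x<a\}$, and some of the latter with mass from $L\cap\{x>a\}$. This gives two pieces of kind I whose barycentres are on opposite sides of $L$, and hence of $(m,m)$.

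\emph{Step 4: leaving the initial point.} Let $K$ be a strip which serves in Step 2 for $G_1,\dots,G_N$ and for the two auxiliary pieces. Approximate these finitely many pieces by combinations of centres. Then choose $\delta>0$ small, and replace each centre by the corresponding $\beta_{p(\delta)}$. Finally, add to the approximation of $\pi_0$ a small multiple of the approximation of one auxiliary piece, so that the mean of $x$ becomes exactly $m$. We obtain a finite positive combination
\[
\pi_1=\sum_j\alpha_j\,\beta^j_{p_j(\delta)}\qquad\text{with}\qquad|\pi_1-\pi_0|\le\tfrac\eps2\,\pi|_K .
\]
The barycentres $y_j$ of its terms lie on $\ell_\delta$, and their weighted mean is $(m,m)$.

Write $\sum_j\alpha_j\delta_{y_j}$ as a finite sum of measures with barycentre $(m,m)$, each having one or two atoms. A term with one atom corresponds to a law which is already reachable. For a term with atoms $y_i$ and $y_j$, we dash from $(\delta,(m,m))$ until we hit the line of target $i$ or the line of target $j$. By Lemma~\ref{lem:dash}, a short enough dash stops close to $y_i$ or $y_j$, and before the times $\delta'$ of the two targets. From the point $\bar\beta_p$ at which it stops we go on to reach $\beta_p$.

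The resulting law has barycentre $(m,m)$ and is a mixture of $\beta^i_0,\beta^i_1,\beta^j_0,\beta^j_1$. As the duration of the dash tends to zero, the law of its endpoint tends to the unique law on $\{y_i,y_j\}$ with mean $(m,m)$. So the coefficients of the mixture tend to those required by $\pi_1$. Only finitely many laws are involved, and each is bounded by a multiple of $\pi|_K$. Summing over the terms therefore gives a measure $\tilde\pi$ with $|\tilde\pi-\pi_1|\le\frac\eps2\pi|_K$. By Lemma~\ref{lem:choice}, its normalisation is reachable on $[\delta/2,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (iv)$\Rightarrow$(iii)]
Take $\pi_0$ and $K$ from Lemma~\ref{lem:approx}. Choose $\eps\le1/4$ with $\eps C_K<1$, let $\tilde\pi$ be the corresponding measure, and put $e=\tilde\pi-\pi_0$. Consider the remainder
\[
\pi'=\pi-\tfrac12\tilde\pi=\tfrac12\pi+\tfrac12(\pi-\pi_0)-\tfrac12e .
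\]
It has barycentre $(m,m)$ and mass at most $7/8$. Also $\frac38\pi\le\pi'\le\pi$, so its normalisation has the same cuts as $\pi$. Since $\Delta_e(\R^2)=0$, we may estimate $\Delta_e(E)$ on either $E$ or its complement, and Lemma~\ref{lem:margin} gives $|\Delta_e(E)|\le\eps C_K\Delta_\pi(E)$. Consequently
\[
\Delta_{\pi'}(E)\ge\tfrac12(1-\eps C_K)\,\Delta_\pi(E)>0
\]
for every cut $E$. The normalised remainder is thus atomless and satisfies the cut condition, and we may repeat the operation. The masses of the remainders tend to zero. Hence $\pi$ is a countable mixture of laws with barycentre $(m,m)$, the $n$th of which is reachable on $[\delta_n,1]$ for some $\delta_n>0$. By Lemma~\ref{lem:choice}, $\pi$ is reachable on $[0,1]$. The martingale representation theorem provides $\sigma$.
\end{proof}

\section{Examples and Calibration}\label{sec:ex}

All martingales in this section have a constant initial value.

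\subsection{The average as a function of the terminal value}

Let $X$ be integrable with an atomless law. Suppose that $\varphi(x)$ and $x-\varphi(x)$ are strictly increasing, and that $\E[\varphi(X)]=\E[X]$. The law of $(\varphi(X),X)$ then satisfies the strict inequality at each cut $\{a>k\}$, and only the linear parts of $\varphi$ can obstruct a continuous model.

\begin{example}
Let $X$ be standard normal. The graph of $\tanh$ meets each line in a finite set. By Remark~\ref{rem:cuts} there is a Brownian martingale with $S_1\sim N(0,1)$ and
\[
\int_0^1S_t\,\di t=\tanh S_1\qquad\text{almost surely.}
\]
In this model every option on the average is a European option. For $\varphi(x)=x/2$, in contrast, the interval $\R$ is flat, and the cut $\{x<0\}$ violates the condition.
\end{example}

\begin{example}\label{ex:threshold}
Let $X$ be uniform on $[-1,1]$ and let $0<b<1$. Take $\varphi$ odd and continuous, with slope $\alpha$ on $[-b,b]$ and slope $\beta$ elsewhere. On each outer piece $x-a$ has a constant sign, so the cuts arising there cause no difficulty. For $x>b$ we have $r_{1-\alpha}=(\beta-\alpha)(x-b)$ on the graph.

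If $(\alpha,\beta)=(2/3,1/3)$, no interval of positive mass within the middle piece is flat. A continuous model therefore exists for every $b<1$, however little mass the outer pieces carry.

If $(\alpha,\beta)=(1/3,2/3)$, the middle piece is flat. Its worst cut is $E=\{x>b\}\cup\{-b<x<0\}$, and
\[
\Delta_\pi(E)=\frac12\int_b^1\Big(\frac{2b}3+\frac{x-b}3\Big)\di x-\frac12\int_0^b\frac{2x}3\,\di x=\frac{1+2b-5b^2}{12}.
\]
A continuous model exists if and only if $b<(1+\sqrt6)/5$.
\end{example}

\subsection{Exact calibration}

Suppose that Asian and European calls are quoted at all strikes for the same maturity, so that the laws $\nu$ of $A_1$ and $\mu$ of $S_1$ are known. Write $q_\nu$ and $q_\mu$ for their quantile functions.

\begin{corollary}\label{cor:smiles}
Let $\nu$ and $\mu$ be laws on $\R$ with the same finite mean, with $\nu$ atomless. There is a continuous martingale with $A_1\sim\nu$ and $S_1\sim\mu$ if and only if
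\[
D(u):=\int_u^1(q_\mu-q_\nu)>0\qquad\text{for all }u\in(0,1).
\]
\end{corollary}

\begin{proof}
The cut $E=\{a>q_\nu(u)\}$ has probability $1-u$, and $\Delta_\pi(E)\le D(u)$ for every coupling $\pi$. This gives necessity. Conversely, partition $(0,1)$ into countably many intervals $J$ with $2\int_J|q_\mu|<\inf_JD$. Let $U$ be uniform on $(0,1)$, and given $U$ let $U'$ be uniform on the interval containing $U$. Let $\pi$ be the law of $(q_\nu(U),q_\mu(U'))$. Given the interval, the two coordinates are independent and the first is atomless, so $\pi$ charges no line $\{r_t=c\}$. Its cuts thus correspond to the events $\{U>u\}$. For $u\in J$, the value of $\Delta_\pi$ on this cut is within $2\int_J|q_\mu|$ of $D(u)$, and so it is positive.
\end{proof}

\begin{remark}
Among all couplings of $\nu$ and $\mu$, the comonotone one minimises the price of the floating-strike call $(S_1-A_1)^+$. Under the conditions of Corollary~\ref{cor:smiles}, with $D>0$, this Fr\'echet bound is attained by a continuous martingale whenever the comonotone coupling charges no line.
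\end{remark}

We may also make the volatility a function of time, the price and its running integral.

\begin{corollary}
If $\pi$ is atomless and has finite second moments, the cut condition holds if and only if $\pi$ is the law of $(A_1,S_1)$ for a weak solution of
\[
\di S_t=\hat\sigma(t,S_t,A_t)\,\di W_t,\qquad\di A_t=S_t\,\di t,\qquad A_0=0,
\]
in which $\hat\sigma$ is measurable and $S$ is a martingale.
\end{corollary}

\begin{proof}
For an It\^o martingale with $\E\int_0^1\sigma_t^2\,\di t<\infty$, \cite[Corollary~3.9]{BS} gives a weak solution with $\hat\sigma^2(t,S_t,A_t)=\E[\sigma_t^2|S_t,A_t]$ and with the same law of $(A_t,S_t)$ at every time. This solution is again a square-integrable martingale. Apply this to the martingale in Theorem~\ref{thm:main}(iii). The converse is the implication (ii)$\Rightarrow$(iv).
\end{proof}

\subsection{Laws with atoms}

The hypothesis of Theorem~\ref{thm:main} cannot simply be dropped.

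\begin{proposition}
If $S$ has no fixed jump and $(A_1,S_1)$ takes finitely many values, then $S$ is constant.
\end{proposition}

\begin{proof}
The martingale is bounded. Let $t$ be the least time with $S_t=S_1$ a.s., and suppose that $t>0$. Then $A_t=r_t(Z_1)$ takes finitely many values, so it is a function of $A_s$ when $s<t$ is close to $t$. Hence
\[
\int_s^t(t-u)\,\di S_u=A_t-A_s-(t-s)S_s
\]
is $\Fc_s$-measurable, and so it vanishes. By It\^o's isometry $S$ is constant on $[s,t)$. There is no jump at $t$, which contradicts the choice of $t$.
\end{proof}

For instance, the law with mass $1/3$ at each of $\pm(2,4)$ and mass $1/6$ at each of $\pm(1,3)$ satisfies the cut condition, but no continuous martingale produces it.

\section{Conclusions and Further Work}\label{sec:concl}

For atomless laws with finite first moments, and martingales started from a constant, we have identified the exact restriction which continuity places on the average and the terminal value. It is the same as the restriction imposed by the absence of fixed jumps. Several questions remain open.
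\begin{itemize}
\item Are statements (i) and (ii) of Theorem~\ref{thm:main} equivalent for laws with atoms? We know of no counterexample, but the criterion would have to change.
\item Our volatility is unbounded and vanishes on whole time intervals. Which laws can be reached with a volatility which is bounded, or bounded away from zero?
\item What happens for several assets? The trajectories $t\mapsto r_t(z)$ then typically miss each other, and the pairing in Lemma~\ref{lem:pair} has no evident substitute.
\item Is there an analogue for $\int_0^1f(S_t)\,\di t$ with non-linear $f$, and in particular for the geometric average?
\end{itemize}

\appendix
\section{Several Maturities}

Fix dates $0=t_0<t_1<\dots<t_n$, and for a martingale $S$ on $[0,t_n]$ put
\[
V_i=\Big(\frac{A_{t_i}-A_{t_{i-1}}}{t_i-t_{i-1}},\ S_{t_i}\Big),\qquad i=1,\dots,n .
\]
A jump time which is announced by the earlier observations becomes a fixed time after conditioning. The appropriate hypothesis is therefore that $S$ is quasi-left-continuous, meaning that it does not jump at predictable times.

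\begin{theorem}\label{thm:multi}
Let $x_0\in\R$, and let $\Pi$ be a law on $(\R^2)^n$ with finite first moments and coordinates $v_i=(a_i,x_i)$. Suppose that for each $i$ the conditional law $\pi_i$ of $v_i$ given $v_1,\dots,v_{i-1}$ is almost surely atomless. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\Pi$ is the law of $(V_1,\dots,V_n)$ for a quasi-left-continuous martingale started at $x_0$.
\item $\Pi$ is the law of $(V_1,\dots,V_n)$ for a martingale started at $x_0$ in the filtration of one Brownian motion.
\item For each $i$, almost surely, $\pi_i$ has barycentre $(x_{i-1},x_{i-1})$ and satisfies the cut condition.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i), and let $\mathcal H\subseteq\Fc_{t_{i-1}}$ be the completion of $\sigma(V_1,\dots,V_{i-1})$. Under almost every regular conditional law given $\mathcal H$, the process $(S_u)_{u\in[t_{i-1},t_i]}$ is a martingale with constant initial value. For $\eps>0$, only finitely many $u\in(t_{i-1},t_i]$ satisfy $\P(|S_u-S_{u-}|>\eps\,|\,\mathcal H)>\eps$. Let $\tau$ be the least of them, with $\tau=\infty$ if there is none. Then $\tau$ is $\mathcal H$-measurable and exceeds $t_{i-1}$, so it is predictable. Quasi-left-continuity forces $\tau=\infty$ a.s. Thus almost every conditional law has no fixed jump, and (iii) follows from Theorem~\ref{thm:main} after rescaling time.

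Assume (iii). On the space of integrable functionals $X$ of a Brownian motion on $[0,1]$, the map which sends $X$ to the law of $(\int_0^1\E[X|\Fc_t]\,\di t,X)$ is continuous. By the Jankov--von Neumann theorem \cite[Theorem~18.1]{Kechris}, it has a universally measurable right inverse on its range. By Theorem~\ref{thm:main}, this range almost surely contains $\pi_i$. After a modification on a null set, we obtain functionals $X_i(v_1,\dots,v_{i-1};\cdot)$ which realise $\pi_i$ and are jointly measurable in the history and the Brownian path. Apply them successively to the rescaled increments of $W$ over the intervals $[t_{i-1},t_i]$. The condition on the barycentres makes the pieces join, and $\Pi$ has finite first moments, so the resulting process is a martingale with the required law.
\end{proof}

A L\'evy process is quasi-left-continuous, and its increments are atomless if it has a Gaussian part or an infinite L\'evy measure \cite[Theorem~27.4]{Sato}. Theorem~\ref{thm:multi} therefore applies to every martingale which is such a process or the exponential of one, including the variance gamma model.

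\end{document}
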